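# Lower bounds on the Krasnoselski-Mann iteration in uniformly convex geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normed space with modulus of convexity $\eta$, Kohlenbach's analysis of Krasnoselski's iteration gives an $\varepsilon$-fixed point after roughly $1/\eta(\varepsilon)$ steps, on sets of diameter one. The bound remains valid in uniformly convex geodesic spaces. We show that there it is optimal, although $O(\varepsilon^{-2})$ steps are known to suffice in every normed space.

More precisely, suppose that $\eta(\varepsilon)/\varepsilon^2$ is nondecreasing and at most $10^{-5}$. Up to an absolute factor, this covers the modulus of every uniformly convex normed space of dimension at least two. We construct a geodesic space with modulus $\eta$ and diameter at most one on which, for every small $\varepsilon$, some isometry requires more than $1/\eta(K\varepsilon)$ steps. Here $K$ is an absolute constant. By varying $\eta$ we obtain single orbits whose residuals tend to zero arbitrarily slowly.

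We also construct, for every $p>2$, a proper $p$-uniformly convex geodesic space in which the Borwein-Reich-Shafrir theorem fails. For $p>4$ the Baillon-Bruck bound fails in this space as well.

## 1 General introduction

A bound extracted from a proof holds in every structure to which the proof applies. There are thus two ways to ask whether it is optimal. One can keep the original structures and allow other proofs. Or one can keep only the hypotheses that the proof used, and ask whether these imply anything better.

We study the second question for the bounds of Kohlenbach [12]. That paper treats two arguments about nonexpansive mappings in normed spaces. The first rests on the uniform convexity of balls, and its bound depends on a modulus $\eta$. The second rests on the convexity of the norm, needs no modulus, and applies to unbounded sets too. Work on the second line has led to a sharp quadratic bound for bounded sets. It may therefore seem that the dependence on $\eta$ is only a weakness of the first argument.

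We show that this dependence is forced when uniform convexity is the only geometric hypothesis. We also show that uniform convexity alone does not imply the theorem on unbounded sets, even without a rate. The examples are necessarily nonlinear. They are surfaces, and the mappings in the main examples are isometries.

## 2 The problem in the fixed point theory of nonexpansive mappings

Let $C$ be a convex subset of a geodesic space and let $f:C\to C$ be nonexpansive. A *Krasnoselski-Mann iteration* takes $x_{n+1}$ on the segment $[x_n,f(x_n)]$, at the fraction $\lambda_n\in[0,1]$ of its length from $x_n$. The *Krasnoselski iteration* is the case $\lambda_n=1/2$. We call $d(x_n,f(x_n))$ the *residual*.

Suppose first that the space is normed and $\operatorname{diam}C\le1$. If $\eta$ is a modulus of uniform convexity and $\eta(\varepsilon)/\varepsilon$ is nondecreasing, the Krasnoselski residual is at most $\varepsilon$ after $\lceil1/\eta(\varepsilon/2)\rceil$ steps [12, Theorem 3.10]. Ishikawa [11] proved that it tends to zero even without uniform convexity. Baillon and Bruck [1], for constant weights, and Cominetti, Soto and Vaisman [4], in general, obtained

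$$\text{(I)}\qquad d(x_n,f(x_n))\le \frac{\operatorname{diam}C}{\sqrt{\pi\sum_{i<n}\lambda_i(1-\lambda_i)}}.$$

Bravo and Cominetti [3] showed that the constant is sharp. For possibly unbounded $C$, Borwein, Reich and Shafrir [2] proved

$$\text{(II)}\qquad d(x_n,f(x_n))\longrightarrow\inf_{x\in C}d(x,f(x))$$

whenever $\sum\lambda_n=\infty$ and $\limsup\lambda_n<1$. Theorem 4.5 of [12] is a quantitative form of (II).

These results have nonlinear versions. Leuştean [14] carried the bound involving $\eta$ to uniformly convex hyperbolic spaces. Kohlenbach and Leuştean [13] treated (II) in hyperbolic spaces; see also Nicolae [16]. Foglia and Colao [9] proved (I) in complete CAT(0) spaces, and noted that their argument works in complete uniquely geodesic spaces with convex metric. In all these versions the metric is *convex*, meaning that each function $d(a,\cdot)$ is convex along segments.

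Uniform convexity of balls is a different condition, as studied by Foertsch [8]. It has a fixed point theory of its own [6]. We use a modulus independent of the radius, as in [10].

**Definition 2.1** A geodesic space has *modulus of uniform convexity* $\eta:(0,2]\to(0,1]$ if, for all $R>0$, $\varepsilon\in(0,2]$, points $a,x,y$ and midpoints $m$ of $x,y$,

$$d(a,x),d(a,y)\le R\ \text{ and }\ d(x,y)\ge\varepsilon R\quad\Longrightarrow\quad d(a,m)\le(1-\eta(\varepsilon))R.$$

Such a space is uniquely geodesic. The next proposition is essentially Kohlenbach's bound. To avoid his use of approximate fixed points, we employ the asymptotic radius of an orbit, an idea of Edelstein [5].

**Proposition 2.2** *Let $C$ be a convex set of diameter at most $1$ in a space with modulus $\eta$, where $\eta(\varepsilon)/\varepsilon$ is nondecreasing. Put $\eta(0):=0$. The Krasnoselski residuals $\varepsilon_n$ of a nonexpansive $f:C\to C$ are nonincreasing, and $\sum_n\eta(\varepsilon_n)\le1$. In particular, $\varepsilon_n\le\varepsilon$ for $n\ge1/\eta(\varepsilon)$.*

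**Proof:** First, $\varepsilon_{n+1}\le d(x_{n+1},f(x_n))+d(x_n,x_{n+1})=\varepsilon_n$. Put $R(x):=\limsup_j d(x,f^j(x_0))\in[0,1]$, so that $R(f(x))\le R(x)$. Suppose $\varepsilon_n>0$, and let $R_j\in[\varepsilon_n/2,1]$ be the larger of the distances from $f^j(x_0)$ to $x_n$ and to $f(x_n)$. Then

$$d(x_{n+1},f^j(x_0))\le R_j-R_j\eta(\varepsilon_n/R_j)\le R_j-\eta(\varepsilon_n).$$

Hence $R(x_{n+1})\le R(x_n)-\eta(\varepsilon_n)$, and we sum over $n$. $\Box$

To see how this bound could be attained, consider a rotation of a Euclidean disc. A chord of length $\varepsilon$ dips about $\varepsilon^2$ below the circle through its endpoints, so the iteration needs about $\varepsilon^{-2}$ steps. We will change the length element so that the dip is only about $\eta(\varepsilon)$. The difficulty is to keep all balls uniformly convex, whatever their centres. Negative curvature provides the room for this.

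We start from the metrics $dr^2+|r|^{2k}d\theta^2$. These are standard warped products, known for $k<0$ as Grushin half-planes. Our tools, Clairaut's integral, Jacobi fields and Riccati comparison, are classical. We derive the formulas because our length elements need not be smooth.

## 3 A family of Finsler surfaces

**Definition 3.1** Let $0<\delta\le1/100$. A *$\delta$-profile* is a continuous, even, $\pi$-periodic function $b:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\pi/2]$, positive on $(0,\pi/2]$, and equal to $1$ on $[\delta,\pi/2]$.

**The norm.** Given a $\delta$-profile, put

$$E(\phi):=(\sin\phi,\cos\phi),\qquad V(\phi):=\Big(\int_0^\phi b(s)\cos s\,ds,\ \int_\phi^{\pi/2}b(s)\sin s\,ds\Big),\qquad H:=E\cdot V.$$

Then $V'=bE'$, $H'=E'\cdot V$ and $V=HE+H'E'$. The coordinate $V_1$ is odd, $V_2$ is even, and $V(\phi+\pi)=-V(\phi)$. On $[0,\pi/2]$ the coordinates of $V$ and of $E-V$ are nonnegative, and those of $E-V$ sum to at most $\delta$. Consequently

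$$|V|\le1,\qquad |V-E|\le\delta,\qquad 1-\delta\le H\le1,\qquad |H'|\le\delta.\tag{1}$$

The definition also gives

$$|V_1(\phi)|\le|\phi|\,b(\phi),\qquad V_2(\phi)\ge(1-\delta)\cos\phi\qquad(|\phi|\le\pi/2).\tag{2}$$

Define a norm by $F(Z):=\max_\alpha E(\alpha)\cdot Z/H(\alpha)$. It satisfies $|Z|\le F(Z)\le|Z|/(1-\delta)$. It is invariant under sign changes of the coordinates, hence monotone in their absolute values.

Since $\partial_\phi(E(\alpha)\cdot V(\phi))=b(\phi)\sin(\alpha-\phi)$, we have $E(\alpha)\cdot V(\phi)\le H(\alpha)$, and so $F(V(\phi))=1$. If the maximum defining $F(Z)$ is attained at $\alpha$, differentiation in $\alpha$ gives $Z=F(Z)V(\alpha)$. The unit ball of $F$ is a lens with rounded tips.

**The surface.** Let $k\ge100$ or $k<0$. Put

$$U:=\{(r,\theta)\in\mathbb R^2:kr>0\},\qquad w:=|r|^k,\qquad\omega:=w'/w=k/r>0.$$

We represent a tangent vector by $(\dot r,w\dot\theta)$ and measure it with $F$. Let $d$ be the resulting length metric. As for any continuous Finsler metric, the $d$-length of a Lipschitz curve equals its $F$-length. Translations and reflections in $\theta$ are isometries.

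The geodesics will be the solutions of the $C^1$ system

$$\dot r=V_1(\phi),\qquad w\dot\theta=V_2(\phi),\qquad\dot\phi=\omega H(\phi)\cos\phi.\tag{3}$$

Solutions have unit speed. Reflection replaces $\phi$ by $\pi-\phi$, and time reversal replaces it by $\phi+\pi$. Differentiation shows that

$$\frac{w\cos\phi}{H(\phi)}\ \text{ is constant},\qquad\ddot r=\omega\, b(\phi)H(\phi)\cos^2\phi\ge0.\tag{4}$$

The solutions with $\cos\phi=0$ run along the lines $\theta=\text{const}$. Up to reflection, every other solution has $|\phi|<\pi/2$. Then $\phi$ and $\theta$ increase, and (2) gives

$$\frac{d\theta}{d\phi}\ge\frac1{2w\omega}=\frac1{2|k|\,w^{1-1/k}}.\tag{5}$$

Such a solution has $\phi\to\pi/2$, and hence $w\to\infty$, at the end of its interval of existence. Otherwise (4) would keep $w$ between positive constants, and the solution would exist forever with $\dot\phi$ bounded below by a positive constant.

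**Variation of geodesics.** Fix $a\in U$ and consider the solutions starting at $a$ at time $0$. Denote their angle by $\alpha$ and its initial value by $\alpha_0$. Write

$$S:=\sin\alpha,\qquad Q:=\cos\alpha.$$

From now on $E,V,H,b$ and their derivatives are evaluated at $\alpha$ unless another argument is shown. Put $J:=(\partial_{\alpha_0}r,\,w\,\partial_{\alpha_0}\theta)$ and $l:=\partial_{\alpha_0}\alpha$. From (3),

$$\dot J=blE'-\omega\big((HE'-H'E)\cdot J\big)(0,1).$$

Thus $\frac d{dt}(E\cdot J)=\omega QH'\,E\cdot J$. As $J(0)=0$, we get $J=jE'$ for a scalar $j$. Moreover,

$$\dot j=bl+\omega HSj,\qquad\dot l=-\frac{\omega^2}kHQ^2j+\omega(H'Q-2HS)l,$$

with $j(0)=0$ and $l(0)=1$. For small $t>0$ we have $b>0$ and therefore $j>0$. While $j>0$, the function $\xi:=l/(\omega j)$ satisfies $\xi(0+)=+\infty$ and

$$\frac{\dot\xi}\omega=-\frac{HQ^2}k+A\xi-b\xi^2,\qquad A:=H'Q-2HS+\frac{V_1}k.\tag{6}$$

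**Lemma 3.2** *We have $j>0$ at all positive times, and the following estimates hold.*

*1) Let $k\ge100$. Put $\zeta:=\frac34(1-S)-\frac14|Q|$ and $z:=\xi-\zeta$. Then*

$$z\ge\frac6{e^{6\tau}-1},\qquad\text{where }\tau:=\int_0^t\omega.$$

*2) Let $k=-\kappa<0$. Then $\xi+S\ge\frac12$. Moreover, $\zeta:=tHQ^2/(tV_1+|r|)$ is well defined and nonnegative, and $z:=\xi-\zeta$ satisfies*

$$\omega tz\ge\frac{\mu^2}2\Big(\frac{|r(a)|}{t+|r|}\Big)^2,\qquad\text{where }\mu:=(1+t/|r|)^{-\kappa}.$$

**Proof:** By reflection assume $Q\ge0$. Let $\zeta$ be any $C^1$ subsolution of (6), finite at $t=0$, and put $z=\xi-\zeta$. Then $\dot z\ge\omega(A-2b\zeta-bz)z$. So, while $j>0$, we have $z>0$ and

$$\frac d{dt}\frac1z\le\omega\Big(1-\frac{A-2b\zeta}z\Big),\qquad\frac1z(0+)=0.\tag{7}$$

Suppose $j$ had a first positive zero. Before it, $l-\omega\zeta j=\omega jz>0$, so $l\ge0$ at the zero. Uniqueness for the linear system excludes $l=0$. Hence $\dot j\ge\omega HSj$ nearby, and $j$ cannot reach zero. It remains to supply the subsolutions.

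1\) Let $\zeta_\alpha=(S-3Q)/4$ be the derivative of the stated $\zeta$ in $\alpha$. Then $\dot\zeta/\omega=HQ\zeta_\alpha$. With $\Lambda:=\max(1-S,Q)$, expansion gives

$$-2S\zeta-\zeta^2-Q\zeta_\alpha=\tfrac3{16}(1-S)^2+\tfrac1{16}Q(6-2S-Q)\ge\tfrac3{16}\Lambda.$$

For the last step, note that $Q\ge1-S$ when $S\ge0$. We have $|\zeta|\le\Lambda$, $|\zeta_\alpha|\le1$ and, by (1), $|A+2S|\le0.04$. Therefore

$$-HQ^2/k+A\zeta-b\zeta^2-HQ\zeta_\alpha\ge(\tfrac3{16}-0.06)\Lambda\ge0.$$

So $\zeta$ is a subsolution. Since $|A-2b\zeta|\le6$, integration of (7) gives the estimate.

2\) For $\zeta_1:=\frac12-S$, the subsolution inequality reads

$$\big[HQ^2+(H'Q-2HS)\zeta_1-b\zeta_1^2\big]+\frac1\kappa\big[HQ^2-V_1\zeta_1\big]\ge0.$$

By (1), the brackets are at least $\frac34-6\delta$ and $1-\frac S2-3\delta$. Thus $\xi\ge\zeta_1$.

Next put $P:=t\dot r-r=tV_1+|r|$. Since $\dot P=t\ddot r\ge0$, we have $|r(a)|\le P\le t+|r|$. For $\zeta=tHQ^2/P$, (4) gives $\dot P/P=\omega b\zeta$, and hence

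$$\dot\zeta=HQ^2/P+\omega(H'Q-2HS)\zeta-\omega b\zeta^2.$$

As $HQ^2/P=(V_1\zeta-HQ^2)/r$, the function $\zeta$ solves (6).

The function $W:=H^3/(\omega w^2P^2)$ has logarithmic derivative $\omega(A-2b\zeta)$. So (7) yields $W/z\le\int_0^tH^3(wP)^{-2}$. On $[0,t]$ we have $w\ge\mu(t)w(t)$, because $|\dot r|\le1$. The bounds on $P$, together with $\frac12\le H^3\le1$, now give the estimate. $\Box$

**Lemma 3.3** *The space $(U,d)$ is uniquely geodesic, and its geodesics are the solutions of (3). On $U\setminus\{a\}$, the distance $D:=d(a,\cdot)$ is $C^2$ and the arrival angle $\alpha$ is $C^1$. Their differentials satisfy*

$$dD(Z)=E\cdot Z/H,\qquad d\alpha(V)=\omega HQ,\qquad d\alpha(E')=\omega\xi.$$

**Proof:** Let $t_+(\alpha_0)$ be the lifetime of the solution with initial angle $\alpha_0\in\mathbb R/2\pi\mathbb Z$. Let $\Phi(\alpha_0,t)$ be its position at time $t\in(0,t_+(\alpha_0))$. No solution returns to $a$. The partial derivatives $jE'$ and $V$ are independent, so $\Phi$ is a local $C^1$ diffeomorphism into $U\setminus\{a\}$.

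Suppose that $\Phi(\alpha_i,t_i)$ converges in $U$, with $\alpha_i\to\alpha_*$ and $t_i\to t_*\in[0,\infty]$. We claim that $t_*<t_+(\alpha_*)$. Assume the contrary.

If $\alpha_*\ne-\pi/2$, then $w\to\infty$ along the limit solution. So the maximum of $w$ along the $i$-th solution on $[0,t_i]$ tends to infinity. This is impossible, since $r$ is convex and the maximum is attained at an endpoint.

If $\alpha_*=-\pi/2$, the corresponding minimum $w_i$ tends to zero. For large $i$ it is attained in the interior, where $\alpha=0$ after a reflection. While $\alpha$ increases from $-1$ to $0$, (4) gives $w\le2w_i$. By (5) the total change of $\theta$ then tends to infinity, which is again impossible.

The claim shows that $\Phi$ is proper, hence a covering of $U\setminus\{a\}$. A point with $\theta=\theta(a)$ has only one preimage, so $\Phi$ is a diffeomorphism. Regard $t$ as a function on $U\setminus\{a\}$. The claim also shows that it tends to zero at $a$.

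From $dt(V)=1$ and $dt(E')=0$ we get $dt(Z)=E\cdot Z/H\le F(Z)$, with equality only for nonnegative multiples of $V$. Thus $t=D$, and every shortest path from $a$ is an integral curve of the $C^1$ field $V$. The formulas for $d\alpha$ follow from (3) and the definition of $\xi$. $\Box$

For $k\ge100$ we adjoin a vertex $o$, with $d(o,x):=F(1,0)\,r(x)$. For $x,y\in U$,

$$F(1,0)\,|r(x)-r(y)|\le d(x,y)<F(1,0)\,(r(x)+r(y)).$$

For the strict inequality, descend to a small level $r=s$ and cross there, at cost $O(s^k)$. It follows that $M:=U\cup\{o\}$ is complete and uniquely geodesic, and that $o$ is never an interior point of a geodesic. The formulas of lemma 3.3 also hold for $a=o$, with $\alpha=\pi/2$ and $\xi=\zeta=z=0$.

**The second derivative of the distance.** Now follow any geodesic in $U\setminus\{a\}$, with angle $\phi$. Dots denote derivatives along this geodesic. Define $g$ by

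$$V(\phi)=\dot D\,V+gE'.\tag{8}$$

Then $H\dot D=E\cdot V(\phi)$ and $\dot\alpha=\omega(HQ\dot D+g\xi)$. Differentiating $\dot D$ gives

$$\frac{H\ddot D}\omega=g^2\xi+gHQ\dot D+b(\phi)T,\qquad T:=H(\phi)\cos\phi\,\sin(\alpha-\phi).\tag{9}$$

Equivalently,

$$\frac{H\ddot D}\omega=g^2(\xi+S)-(1-b(\phi))T+\mathcal E,\qquad\mathcal E:=T+gHQ\dot D-Sg^2.\tag{10}$$

Put $\psi:=\phi-\alpha$. By (1), $|H\dot D-\cos\psi|\le\delta$ and $|g-\sin\psi|\le2\delta$. Using $\cos\phi=Q\cos\psi-S\sin\psi$, we obtain

$$|\mathcal E|\le9\delta,\qquad|g|\le1.02,\qquad g^2+\dot D^2\ge0.93.\tag{11}$$

Finally, $H\dot D=SV_1(\phi)+QV_2(\phi)$ and (2) give

$$|Q|\le1.03\,\big(|\dot D|+\delta b(\phi)\big)\qquad\text{if }|\phi|\le\delta.\tag{12}$$

## 4 Optimal bounds on the Krasnoselski iteration in uniformly convex geodesic spaces

In this section $k\ge100$, and $\zeta,z$ are as in lemma 3.2.1.

**Lemma 4.1** *Wherever $|\dot D|\le1/100$, we have $\ddot D\ge\omega\big(b(\phi)/4+z/2-|\dot D|\big)$.*

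**Proof:** By (11), $g^2\ge0.92$. Also $\zeta+S\ge(3-\sqrt2)/4>0.39$. If $(1-b(\phi))T\le0$, then (10) gives

$$H\ddot D/\omega\ge0.92\,(0.39+z)-0.09\ge\tfrac14+\tfrac z2.$$

Otherwise $T>0$ and, after a reflection, $|\phi|<\delta$. Since $|\cos\psi|\le0.02$, we then have $T\ge0.9$. Using $\zeta\ge-|Q|/4$ in (9), and then (12), we get

$$H\ddot D/\omega\ge\tfrac z2-\tfrac13|Q|+0.9\,b(\phi)\ge\tfrac12\big(z+b(\phi)-|\dot D|\big).$$

In both cases the claim follows from $0.99\le H\le1$. $\Box$

**Proposition 4.2** *The function $\varepsilon\mapsto10^{-5}\varepsilon^2\,b(\varepsilon/2000)$ is a modulus of uniform convexity for $M$.*

**Proof:** Take $a,x,y,m,R,\varepsilon$ as in definition 2.1. We may assume $m\ne a$. Parametrize $[x,y]$ by arc length on $[-\ell,\ell]$, where $\ell\ge\varepsilon R/2$. Choose the direction so that $\dot D(0)\ge0$, and reflect so that $|\phi|\le\pi/2$.

By lemma 4.1, $\dot D$ cannot become negative. Thus $D$ is positive, nondecreasing and at most $R$ on $[0,\ell]$. It suffices to prove

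$$\dot D(t)\ge\frac\varepsilon{4000}\,b\Big(\frac\varepsilon{2000}\Big)\qquad\text{for }\frac{\varepsilon R}8\le t\le\frac{\varepsilon R}4,\tag{13}$$

since integration then gives $R-D(0)\ge R\varepsilon^2b(\varepsilon/2000)/32000$.

*Case 1: $r(m)\le30kR$.* On $[0,t]$ we have $\omega\ge1/(31R)$. In the parameter $s:=\int\omega$, this interval has length at least $h:=\varepsilon/250$. Consider its final piece of $s$-length $h$. Wherever $\dot D\le1/100$, lemma 4.1 gives

$$\frac d{ds}\big(e^s\dot D\big)\ge\tfrac14e^sb(\phi).$$

If $\dot D\ge1/100$ somewhere on the piece, then $\dot D(t)\ge e^{-h}/100$, which suffices. Otherwise $\dot D(t)\ge\frac18\int b(\phi)\,ds$, with the integral taken over the piece. The angle $\phi$ is nondecreasing, and $d\phi/ds\ge1/2$ while $|\phi|\le h/8$. It therefore spends $s$-time at most $h/2$ in that range. Hence $\dot D(t)\ge h\,b(h/8)/16$, which is (13).

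*Case 2: $r(m)>30kR$.* Now $a\ne o$. On the ball of radius $R$ about $a$ we have $|r-r(m)|\le2R$. So $\omega\le1/(29R)$ there, and $\omega$ varies by a factor less than $1.01$. In lemma 3.2.1 this gives $\tau\le1.01\,\omega R\le0.04$, whence $1/z\le2\omega R$.

By lemma 4.1, $\ddot D\ge1/(5R)$ at all points of $[0,t]$ where $\dot D\le1/100$. Thus $\dot D(t)\ge\min(1/100,\varepsilon/40)$, which implies (13). $\Box$

Let $f_\sigma(r,\theta):=(r,\theta+\sigma)$ and $f_\sigma(o):=o$. For $\sigma>0$ this is an isometry whose only fixed point is $o$.

**Lemma 4.3**

*1) If $0<r(x)\le1$ and $0<\sigma\le1/k$, then $d(x,f_\sigma(x))\ge\sigma w(x)/3$.*

*2) Let $x,y\in U$ satisfy $r(x),r(y)\le\rho$ and $2k\rho^{k-1}|\theta(x)-\theta(y)|\le u\le1$. On $[x,y]$, the coordinate $\theta$ is monotone, $r\le\rho$, and*

$$\log w\ge\min\big(\log w(x),\log w(y)\big)-u^2b(u).$$

**Proof:** 1) A curve from $x$ to $f_\sigma(x)$ that reaches the level $(1-1/k)\,r(x)$ has length at least $r(x)/k\ge\sigma w(x)$. On any other such curve, $w\ge w(x)/3$.

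2\) The first two assertions follow from (3) and (4). The third is clear unless $r$ has an interior minimum. After a reflection, $\phi=0$ at that minimum. Then (5) gives $|\phi|\le u$ on the whole segment. By (2),

$$\Big|\frac{d\log w}{d\phi}\Big|=\frac{|V_1(\phi)|}{H(\phi)\cos\phi}\le2|\phi|\,b(u).$$

Integration gives the claim. $\Box$

**Definition 4.4** A function $\eta:(0,2]\to(0,1]$ is *admissible* if $\eta(\varepsilon)/\varepsilon^2$ is nondecreasing and at most $10^{-5}$.

Figiel [7] proved that the modulus of convexity $\delta_Y$ of a normed space $Y$ of dimension at least two satisfies $\delta_Y(s)/s^2\le c\,\delta_Y(t)/t^2$ for $0<s\le t\le2$, with an absolute constant $c$. If $Y$ is uniformly convex, the function $10^{-5}\varepsilon^2\inf_{\varepsilon\le t\le2}\delta_Y(t)/t^2$ is therefore admissible, and it lies within an absolute factor of $\delta_Y$.

Our lower bound covers more than the Krasnoselski iteration. Call $(x_n)$ a *$q$-stage iteration* if each $x_{n+1}$ is produced from $x_n$ by the following operations, in any order:

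- at most $q$ applications of $f$;
- at most $q$ choices of a point on a segment between points already available in that step.

The choices may be adaptive. Every Krasnoselski-Mann iteration is a $1$-stage iteration.

**Theorem 4.5** *Let $\eta$ be admissible and $K:=2\cdot10^7$. There are a complete geodesic space $X$, with modulus $\eta$ and diameter at most $1$, and a point $x_0\in X$ with the following property. For every integer $q\ge1$ and every $0<\varepsilon\le2/(Kq)$, there is an isometry $f$ of $X$ with a unique fixed point such that all $q$-stage iterations from $x_0$ satisfy*

$$d_X(x_n,f(x_n))>\varepsilon\qquad\text{for all }n\le\frac1{q\,\eta(Kq\varepsilon)}.$$

**Proof:** Put $\chi(t):=10^5\eta(t)/t^2$ for $0<t\le2$, and $\chi(t):=1$ for $t>2$. Define

$$b(\phi):=\frac1{2000\phi}\int_{2000\phi}^{4000\phi}\chi(t)\,dt\quad(0<\phi\le\pi/2),\qquad b(0):=\chi(0+).$$

As $\chi$ is nondecreasing, this extends to a $\frac1{100}$-profile, and $\chi(2000\phi)\le b(\phi)\le\chi(4000\phi)$ on $(0,\pi/2]$. By proposition 4.2, $M$ has modulus $\eta$. Moreover,

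$$u^2b(u)\le\eta(4000u)\qquad(0<u\le1/2000).\tag{14}$$

Let $X:=\{r\le1\}\cup\{o\}$, with the metric $d_X:=d/3$. This is a closed convex subset of $M$, of $d_X$-diameter at most $1$. Rescaling does not affect the modulus.

Take $k=100$, $x_0=(1,0)$ and $f=f_{25\varepsilon}$. All points produced from $x_n$ in one step have $\theta\in[\theta(x_n),\theta(x_n)+25q\varepsilon]$. Apply lemma 4.3.2 and (14) with $\rho=1$ and $u=5000q\varepsilon$. Each choice on a segment lowers the least available value of $\log w$ by at most $\eta(Kq\varepsilon)$, and $f$ preserves $w$. Thus

$$\log w(x_n)\ge-nq\,\eta(Kq\varepsilon)\ge-1$$

in the stated range. By lemma 4.3.1, the residual is at least $25\varepsilon/(9e)>\varepsilon$. $\Box$

Let $N_\eta(\varepsilon)$ be the least number of Krasnoselski steps that guarantees a residual at most $\varepsilon$, for all starting points and all nonexpansive selfmaps of convex sets of diameter at most $1$ in geodesic spaces with modulus $\eta$. Proposition 2.2 and theorem 4.5 give:

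**Corollary 4.6** *For admissible $\eta$ and $0<\varepsilon\le2/K$,*

$$\frac1{\eta(K\varepsilon)}<N_\eta(\varepsilon)\le\Big\lceil\frac1{\eta(\varepsilon)}\Big\rceil.$$

*In particular, $N_\eta(\varepsilon)=\Theta(\varepsilon^{-p})$ for admissible $\eta(\varepsilon)=c\,\varepsilon^p$, $p\ge2$.*

The isometry in theorem 4.5 depends on $\varepsilon$. A single isometry can do almost as well.

**Theorem 4.7** *Let $\eta$ be admissible and $0<s<1$. There are a complete geodesic space $X$ with modulus $\eta$ and diameter at most $1$, an isometry $f$ of $X$, and a Krasnoselski iteration such that, for all sufficiently small $\varepsilon>0$,*

$$d_X(x_n,f(x_n))>\varepsilon\qquad\text{for all }n<1/\eta(\varepsilon^s).$$

**Proof:** Use the preceding construction, with $k\ge100$ so large that $1-1/k>s$. Take $f=f_\sigma$ with $\sigma=1/(8000k)$, and write $w_n:=w(x_n)$. Lemma 4.3.2 with $\rho=r(x_n)$, together with (14), gives

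$$0\le\log w_n-\log w_{n+1}\le\eta\big(w_n^{1-1/k}\big)\le1.$$

Suppose the $n$-th residual is at most $\varepsilon$. Then $w_n\le y:=9\varepsilon/\sigma$. For small $\varepsilon$ we have $e^2y\le1$ and $(e^2y)^{1-1/k}\le\varepsilon^s$. The first index $i$ with $w_i\le e^2y$ satisfies $w_i\ge ey$. Hence

$$1\le\log w_i-\log w_n\le n\,\eta(\varepsilon^s).\qquad\Box$$

One cannot take $s=1$, because proposition 2.2 implies $n\,\eta(\varepsilon_n)\to0$ along every orbit.

**Corollary 4.8** *For every sequence of positive numbers $a_n\to0$, some isometry of a complete uniformly convex geodesic space of diameter at most $1$ has a Krasnoselski iteration whose $n$-th residual exceeds $a_n$ for all large $n$.*

**Proof:** Put $G(\varepsilon):=\max(\{0\}\cup\{n:a_n\ge\varepsilon\})$. The function $\eta(t):=10^{-5}t^2/(1+G(t^2))$ is admissible. For large $n$ we have $1/\eta(\sqrt{a_n})>G(a_n)\ge n$. Apply theorem 4.7 with $s=1/2$. $\Box$

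## 5 The Krasnoselski-Mann iteration in $p$-uniformly convex spaces

**Definition 5.1 ([15])** A geodesic space is *$p$-uniformly convex* if there is $c>0$ such that

$$d(a,\gamma(t))^p\le(1-t)\,d(a,x)^p+t\,d(a,y)^p-c\,t(1-t)\,d(x,y)^p\tag{15}$$

for every point $a$, every constant speed geodesic $\gamma:[0,1]\to X$ with endpoints $x,y$, and every $t\in[0,1]$.

Such a space has a constant multiple of $\varepsilon^p$ as a modulus of uniform convexity.

Fix $p>2$, and put $\kappa:=(p-2)/2$ and $k:=-\kappa$. Let $\zeta,z,\mu$ be as in lemma 3.2.2, with $t=D$. In this section $c$ denotes positive constants that depend only on $p$. In particular, they do not depend on the profile.

**Lemma 5.2** *Let $\delta$ be sufficiently small in terms of $p$. For every $\delta$-profile, the quantity $\Psi:=D\ddot D+(p-1)\dot D^2$ satisfies $\Psi\ge c\mu^2$. Where $|\sin\phi|\ge\sin\delta$, it satisfies $\Psi\ge c$.*

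**Proof:** Put $L:=\omega D=\kappa D/|r|$. We choose small constants $c_0$, $S_0$ and $\delta$, in that order, with $c_0,S_0\le1/2$ and $\delta\le S_0^2/20$. We use $\mu\le1$ and (11) throughout.

*Case 1: $D\le c_0|r|$.* Here $|r(a)|\ge|r|/2$, so lemma 3.2.2 gives $L\xi\ge Lz\ge c_1:=\frac1{18}(2/3)^{2\kappa}$. By (9),

$$\Psi\ge c_1g^2+\dot D^2-3\kappa c_0\ge c_1/2$$

if $c_0$ is small. In the remaining cases we assume $L\ge\kappa c_0$.

*Case 2: $S\le S_0$.* We first bound $L$ from above. Let $x$ be the current point. After a reflection, the angle along $[a,x]$ is nondecreasing and lies in $[-\pi/2,\pi/6]$. By (4), $|r|\le\rho:=2^{1/\kappa}|r(x)|$ on this segment.

The part with angle at most $-\pi/6$ has $|\dot r|\ge0.49$, so its length is at most $3\rho$. On the rest the angle grows at rate at least $0.85\,\kappa/\rho$, so its length is at most $2\rho/\kappa$. Thus $L\le L_1:=(3\kappa+2)2^{1/\kappa}$.

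Next, $T=H(\phi)(S\cos^2\phi-Q\sin\phi\cos\phi)$ gives $(1-b(\phi))T\le S_0+\delta$. By (10) and $\xi+S\ge1/2$,

$$\Psi\ge\tfrac12\kappa c_0g^2+\dot D^2-4L_1S_0\ge c$$

if $S_0$ is small.

*Case 3: $S\ge S_0$ and $|\sin\phi|\ge\sin\delta$.* Reverse time if necessary, so that $\alpha,\phi\in[\delta,\pi-\delta]$. On this interval $b=1$ and $V=E-(\nu,0)$, for a constant $\nu\in[0,\delta]$. Hence $g$ and $\mathcal E$ are given by fixed smooth functions of $(\nu,\alpha,\phi)\in[0,\frac1{100}]\times[0,\pi]^2$.

At $\nu=0$ we have $g=\sin\psi$ and $\mathcal E=0$. At $\phi=\alpha$ we have

$$g=T=0,\qquad\dot D=\partial_\phi g=1,\qquad\partial_\phi T=-HQ,$$

so $\mathcal E=\partial_\phi\mathcal E=0$. Taylor's theorem gives $g=\sin\psi+O(\delta|\psi|)$ and $\mathcal E=O(\delta\psi^2)$, with absolute constants.

Since $|\psi|\le\pi-\arcsin S_0$, we have $|\sin\psi|\ge S_0|\psi|/\pi$. Thus $|\mathcal E|\le g^2/4$ for small $\delta$. Now (10) gives $\Psi\ge\frac14\kappa c_0g^2+\dot D^2\ge c$.

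*Case 4: $S\ge S_0$ and $|\sin\phi|<\sin\delta$.* We may assume $|\phi|<\delta$. Put $y:=|r|/D=\kappa/L$, $G:=gQ$ and $v:=V_1(\phi)$. Substituting $\xi=z+HQ^2/(V_1+y)$ in (9), we find

$$\Psi=L\Big[\frac{G^2}{V_1+y}+G\dot D+y\dot D^2\Big]+\frac LH\big(g^2z+b(\phi)T\big)+(\kappa+1)\dot D^2.$$

By (8), $v=G+V_1\dot D$. Also $|v|\le\delta b(\phi)$ and $V_1\ge S_0/2$. The square bracket therefore equals

$$\frac{(G+y\dot D)\,v+y^2\dot D^2}{V_1+y}\ \ge\ -\frac{5\delta}{S_0}\,b(\phi)\ \ge\ -\frac{S_0}4\,b(\phi).$$

As $T\ge S_0/2$, we obtain

$$\Psi\ge c\,b(\phi)+\dot D^2+Lg^2z.\tag{16}$$

By (12) this implies $\Psi\ge cQ^2$, which suffices if $|Q|\ge\mu/4$.

Suppose $|Q|<\mu/4$, and let $x$ be the current point. On $[a,x]$ we have $w\ge\mu w(x)$. So (4) bounds the cosine of the angle by $1/3$ in absolute value along this segment. Its sine is positive at $x$, hence throughout. Thus $r$ increases at rate at least $1/2$ from $a$ to $x$, and $|r(a)|\ge(D+|r(x)|)/2$. Lemma 3.2.2 gives $Lz\ge\mu^2/8$, and (16) finishes the proof. $\Box$

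**Proposition 5.3** *If $\delta$ is sufficiently small in terms of $p$, then $(U,d)$ satisfies (15) for every $\delta$-profile, with a constant depending only on $p$.*

**Proof:** Consider a geodesic of length $\ell$. Along it, $D^p$ is $C^1$. Away from $a$ it has second derivative $pD^{p-2}\Psi\ge0$. The set where $D<\ell/8$ has measure at most $\ell/4$.

The set $I$ where $|\sin\phi|<\sin\delta$ is an interval. On it, (4) shows that $|r|$ varies by a factor at most $2^{1/\kappa}$, and (3) gives $|\dot\phi|\ge\kappa/(2|r|)$. So for small $\delta$, the length of $I$ is at most $\inf_I|r|$. Hence either $I$ has length at most $\ell/4$, or $|r|\ge\ell/4$ on $I$. Note also that

$$D^{p-2}\mu^2=\Big(\frac{D|r|}{D+|r|}\Big)^{p-2}.$$

In either case, lemma 5.2 bounds the second derivative of $D^p$ below by $c\,\ell^{p-2}$ on at least half of the geodesic.

Reparametrize on $[0,1]$ and integrate the second derivative against the Green function $\min(s,t)(1-\max(s,t))$. This function is at least $t(1-t)s(1-s)$, and (15) follows. $\Box$

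**Theorem 5.4** *For every $p>2$ there are a proper $p$-uniformly convex geodesic space $X$, a point $x_0\in X$ and a constant $c>0$ with the following properties.*

*1) There is an isometry $f$ of $X$ with $\inf_xd(x,f(x))=0$ such that every Krasnoselski-Mann iteration from $x_0$ has constant positive residual.*

*2) For every $n\ge1$ there are a compact convex set $C_n\ni x_0$ and a nonexpansive $f_n:C_n\to C_n$ such that every Krasnoselski-Mann iteration of $f_n$ from $x_0$ satisfies*

$$d(x_n,f_n(x_n))\ge c\,n^{-2/p}\operatorname{diam}C_n>0.$$

**Proof:** Fix $\delta$ as in proposition 5.3. Let $b_\infty$ satisfy definition 3.1, except that it vanishes on $[0,\delta/2]$. The same formulas define a norm and a length metric $d$ on $U$. The functions $b_i:=\max(b_\infty,1/i)$ are $\delta$-profiles. Their norms converge, so their metrics satisfy $d_i/d\to1$ uniformly off the diagonal.

Let $X:=\{r\le-1\}$, with the metric $d$. Along curves of bounded length from a fixed point, $|r|$ is bounded above, so $w$ is bounded below and $\theta$ is bounded. Thus $X$ is proper.

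By (4), $X$ is convex for each $d_i$. For $x,y\in X$, a subsequence of the $d_i$-geodesics therefore converges to a $d$-geodesic in $X$. This geodesic satisfies (15) for all $a$. It is the only geodesic from $x$ to $y$. Indeed, if two distinct points divided $d(x,y)$ in the same ratio, a midpoint of them satisfying (15) would be strictly closer to both $x$ and $y$, contrary to the triangle inequality. Hence $X$ is $p$-uniformly convex.

For $b_\infty$, the vector $V(\phi)$ equals $(0,V_2(0))$ whenever $|\phi|\le\delta/2$. So the solution of (3) from $x_0:=(-1,0)$ with initial angle $0$ runs along $r=-1$ for some time. By continuous dependence it is a limit of $d_i$-geodesics in $U$. Thus $\{-1\}\times[0,\sigma]$ is a $d$-geodesic for some $\sigma>0$. So are its translates in $\theta$.

1\) Put $f(r,\theta):=(r,\theta+\sigma)$. Then $d(x,f(x))\le2\sigma|r|^{-\kappa}$, which tends to zero as $r\to-\infty$. Every Krasnoselski-Mann iteration from $x_0$ stays on the line $r=-1$, where the residual is a positive constant.

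2\) Put $\rho:=(n+1)^{2/p}$ and

$$C_n:=[-\rho,-1]\times[0,(n+1)\sigma].$$

The map $(r,\theta)\mapsto(\rho r,\rho^{p/2}\theta)$ multiplies $d$ by $\rho$. The side $r=-\rho$ of $C_n$ is therefore a geodesic, of length $O(\rho)$. It follows that $\operatorname{diam}C_n=O(\rho)$.

The lines $\theta=\text{const}$ are geodesics too. A geodesic in $X$ that left $C_n$ and returned would have to leave and return to one of the two bounding lines, or else to the side $r=-\rho$. Uniqueness excludes this, so $C_n$ is convex.

Define $f_n(r,\theta):=\big(r,\min(\theta+\sigma,(n+1)\sigma)\big)$. It does not increase lengths, because the norm is monotone. Every Krasnoselski-Mann iteration from $x_0$ stays on $r=-1$ and has $\theta(x_n)\le n\sigma$. Its $n$-th residual thus equals the positive constant from 1). $\Box$

## 6 Evaluation of the results

We compare the results with the two arguments analysed in [12].

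**The argument from uniform convexity.** In geodesic spaces with an admissible modulus, the bound of [12, Theorem 3.10] is optimal up to an absolute factor in the argument of $\eta$ (corollary 4.6). Adaptive weights do not help, nor does a bounded number of inner stages (theorem 4.5). The sharpness results for (I) in [3] concern the quadratic order. We know of no earlier lower bound beyond that order for the Krasnoselski iteration of nonexpansive mappings in uniformly convex spaces. In particular, the improvement from $\varepsilon^{-p}$ to $\varepsilon^{-2}$ in $L_p$, $p>2$, cannot be derived from the power type of the modulus by metric reasoning alone.

**The argument from convexity of the metric.** The bound of [12, Corollary 4.6] involves no modulus. No such bound exists for the class of uniformly convex geodesic spaces (corollary 4.8). For unbounded sets, (II) itself fails, even for isometries of proper $p$-uniformly convex spaces with $p>2$ (theorem 5.4.1). So the convexity of the metric in the nonlinear versions of [12, Theorem 4.5] cannot be replaced by uniform convexity.

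One gap remains for the narrower class of definition 5.1. Theorem 5.4.2 and proposition 2.2 place the worst-case number of Krasnoselski steps between the orders $\varepsilon^{-p/2}$ and $\varepsilon^{-p}$. This refutes (I) in that class for $p>4$, with any constant, but it does not determine the exponent.
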